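# Minimax Estimation of Dense Causal Networks from Interventional Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gene perturbation screens measure many genes in few cells per perturbation. For a latent linear Gaussian directed acyclic graph (DAG) observed through Poisson counts, Zhang and Li (2026) proved identifiability under hidden confounding, with error bounds that grow with the density of the network and the size of its ancestral sets. We determine the minimax entrywise error and show that sparsity is unnecessary. Consider $p$ genes, $n$ cells per perturbation, intervention strength $\Delta$ and $N=n\Delta^2$. With a large control group and non-pervasive confounding, the rate over well-conditioned DAGs of depth at most $D$ is
$$\min\Big\{1,\ \sqrt{\log p/N}\,(1+p/N)^{(D-1)/2}\Big\}.$$
We also obtain the rate under arbitrary confounding, the optimal edge strength for exact recovery of stable networks, and the optimal bound under the hypotheses of Zhang and Li. All estimators run in polynomial time.

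## 1 Introduction

Many scientific questions concern which variables in a system act directly on which others. DAGs encode these relations, and experiments that perturb one variable at a time can reveal them. Perturb-seq (Replogle et al., 2022) performs such experiments on thousands of genes. However, its readout consists of noisy counts, hidden cell states confound the genes, and each perturbation is seen in few cells.

Zhang and Li (2026) described these data by a latent linear Gaussian DAG with a Poisson measurement layer. They proved that the coefficient matrix $A$ is identifiable when each of the $p$ genes receives an effective perturbation. Suppose that every environment has at least $n$ cells and every perturbation moves its target by at least $\Delta$. Write
$$N=n\Delta^2,\qquad \lambda=\sqrt{\log p/N}.$$
Their main estimation theorem (Theorem 5.2 there) gives
$$\|\widehat A-A\|_{\max}\lesssim R(R+R_{\rm anc})\lambda. \tag{1}$$
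Here $R$ bounds the absolute row and column sums of $I-A$, and $R_{\rm anc}$ is the largest total absolute weight of the edges entering a gene and its ancestors. Their beta-min condition for graph recovery has the same order.

Three difficulties remain. First, (1) deteriorates rapidly outside sparse networks. With three equal layers of genes and weights $\pm c/\sqrt p$ between consecutive layers, it has order $p^2\lambda$ and vanishes only if $N\gg p^4\log p$. Second, no lower bound shows which of its factors are unavoidable. Third, the estimator is a global solution of a nonconvex program.

**Our contribution.** We address all three difficulties.

Methodologically, we estimate latent means from bounded functions of thinned counts. The errors are sub-Gaussian and almost unbiased, so the resulting matrices can be multiplied even when their noise is much larger than the signal in spectral norm.

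Computationally, we replace the nonconvex program by matrix products, a matrix inverse, a thresholded iteration or linear programs, depending on the model class.

Theoretically, we prove matching upper and lower bounds, including logarithmic factors (Table 1). In the three-layer example, $N\gg\sqrt{p\log p}$ suffices, and this is optimal over networks of depth two. The lower bound rests on a coupling argument for products of Gaussian matrices.

*Table 1: Minimax entrywise rates, in the ranges specified in Section 5. The first four rows impose no $\ell_1$ or ancestral bound.*

| Networks | Confounding | Rate | Theorem |
|---|---|---|---|
| Depth at most $D$ | Non-pervasive | $\lambda(1+p/N)^{(D-1)/2}$ | 5.2(a) |
| Depth at most $D$, $D\ge2$ | Arbitrary | $\sqrt p\,\lambda$ | 5.2(b) |
| Any depth, $N\gtrsim p$ | Non-pervasive | $\lambda$ | 5.2(c) |
| Stable, nonzero weights $\gtrsim\lambda$ | Non-pervasive | $\lambda$, exact graph | 5.4 |
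| Class of Zhang and Li | Arbitrary | $R^2\lambda$ | 5.5 |

**Related Work.** Recovering direct effects by inverting perturbation responses is classical (Kholodenko et al., 2002; Hyttinen et al., 2012), and Brown et al. (2025) apply sparse inversion to Perturb-seq. Hütter and Rigollet (2020) obtain nearly minimax rates for sparse cyclic models with homoscedastic errors. More recently, Chen et al. (2026) adjust for confounding through recorded proxies, and Ni (2026) recovers latent graphs from instruments in fixed dimension. To our knowledge, minimax rates for dense confounded networks in the present experiment were not known.

The closest statistical precedent is Kong and Valiant (2018), who estimate the unexplained variance of a dense regression from sublinear samples. We borrow their strategy of estimating polynomials by multiplying independent factors, and terms of the form $p^{(k-1)/2}/n^{k/2}$ already appear in their upper bound. Their lower bound concerns a different experiment at fixed accuracy. We also use the higher-order jackknife (Schucany et al., 1971), firm thresholding (Gao and Bruce, 1997), and rank-one resolvent updates from random matrix theory. The upper bound in Theorem 5.5 is a direct adaptation of the CLIME argument (Cai et al., 2011).

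**Organization.** Sections 2–4 present the model, identification and the estimators. Section 5 states the rates, and Section 6 discusses their limits. All proofs are in the Supplementary Materials.

## 2 Statistical Model for Perturbation Counts

Write $[p]=\{1,\dots,p\}$. The norms $\|\cdot\|_{\max}$ and $\|\cdot\|_2$ are the entrywise maximum and the Euclidean or spectral norm. The norms $\|\cdot\|_{L_1}$ and $\|\cdot\|_{L_\infty}$ are the largest absolute column and row sums. A random vector $\xi$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{a^\top\xi}\le e^{\sigma^2\|a\|_2^2/2}$ for all $a$. Matrices are treated as vectors in this definition.

We use the model of Zhang and Li (2026). Cells are independent, and identically distributed within each environment $m$; the control is $m=0$. A cell has library size $L$, covariates $V$, and latent expression $Z\in\mathbb R^p$ independent of $(L,V)$. Given these, its counts are independent across genes, and
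$$X_j\sim{\rm Poisson}\big(L e^{s_j(V)+Z_j}\big),\qquad Z=A^{(m)}Z+\eta^{(m)}+\varepsilon,\quad \varepsilon\sim\mathcal N(0,\Sigma_e^{(m)}). \tag{2}$$
The error covariances may be non-diagonal and may vary with $m$. The graph $\mathcal G=\mathcal G(A)$ of $A=A^{(0)}$ has an edge $k\to j$ when $A_{jk}\ne0$, and is acyclic. Environment $m\ge1$ changes only the intercept and the existing incoming coefficients of a known target $\ell_m$.

Let $\mu^{(m)}$ and $\Sigma^{(m)}$ be the mean and covariance of $Z$, and put $B=(I-A)^{-1}$ and $H=B-I$. Since $(I-A)(\mu^{(m)}-\mu^{(0)})$ vanishes outside coordinate $\ell_m$,
$$\mu^{(m)}-\mu^{(0)}=\gamma_mBe_{\ell_m},\qquad \gamma_m=\mu^{(m)}_{\ell_m}-\mu^{(0)}_{\ell_m}. \tag{3}$$
The *depth* of $\mathcal G$ is the number of edges in a longest directed path. If it is at most $D$, then $H^{D+1}=A^{D+1}B^{D+1}=0$, so
$$H=\sum_{r=1}^DA^r,\qquad A=\sum_{r=1}^D(-1)^{r+1}H^r. \tag{4}$$
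In particular, $\mathcal G(A)$ and $\mathcal G(H)$ have the same ancestral relations.

**Remark 2.1 (Realizable models).** Any $H$ with an acyclic graph, any $\mu^{(0)}$, any shifts $\gamma_m$ and any positive definite $\Sigma^{(m)}$ arise from a model (2). Take $A^{(m)}=A=I-(I+H)^{-1}$, $\eta^{(m)}=(I-A)\mu^{(0)}+\gamma_me_{\ell_m}$ and $\Sigma_e^{(m)}=(I-A)\Sigma^{(m)}(I-A)^\top$.

## 3 Identification of the DAG Under Arbitrary Coverage

Let $\mathcal T=\{\ell_m:\gamma_m\ne0\}$. Zhang and Li show that $\mathcal T=[p]$ is sufficient for identification and necessary in the worst case. Their argument can be completed to an exact criterion at each parameter.

**Theorem 3.1.** *Suppose that each $s_j$ is identifiable up to a constant. Then $A$ is identifiable if and only if either $\mathcal T=[p]$, or $\mathcal T$ omits one gene and every other gene is its ancestor.*

Coverage therefore cannot be relaxed appreciably, and the remaining question is how many cells are needed. From now on, environment $m\in[p]$ targets gene $m$, and $|\gamma_m|\ge\Delta$.

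## 4 Estimation of Direct Effects and Graph Recovery

Fix a constant $K\ge2$, and let $\widehat s_j$ estimate $s_j$. We first thin the counts to a common exposure and record two bounded statistics for each cell $i$ and gene $j$:
$$\widetilde X_{ij}\sim{\rm Binomial}\big(X_{ij},\{KL_ie^{\widehat s_j(V_i)}\}^{-1}\big),\qquad U_{ij}=\big(\mathbf 1\{\widetilde X_{ij}=0\},\,2^{-\widetilde X_{ij}}\big). \tag{5}$$
For a standard normal $G$, define
$$F(z,v)=\mathbb E\exp(-e^{z+\sqrt vG}),\qquad \Phi(\mu,v)=\big(F(\mu-\log K,v),\,F(\mu-\log 2K,v)\big).$$
When $\widehat s_j=s_j$, the mean of $U_{ij}$ is $\Phi(\mu_j,\Sigma_{jj})$. Section S.2 constructs a compactly supported $C^6$ function $\psi$, depending only on $K$, with $\psi(\Phi(\mu,v))=\mu$ on $[-2K,2K]\times[0,K]$. We count an evaluation of $\psi$ as one operation.

Given $n'$ cells, with $n'$ divisible by four, let $\bar U_{j,r}$ be the average over the first $r$ of them. The bias-corrected estimate of the latent mean is
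$$\widehat\mu_j=\tfrac83\psi(\bar U_{j,n'})-2\psi(\bar U_{j,n'/2})+\tfrac13\psi(\bar U_{j,n'/4}). \tag{6}$$

> **Algorithm 1: Network estimation from independent folds**
>
> 1. **Splitting.** Give each perturbation its own $n$ control cells. Divide every perturbed and control sample into folds $0,\dots,J$ of size $n'=4\lfloor n/(4J+4)\rfloor$.
> 2. **Contrasts.** Apply (5)–(6) in each fold. Let $d_t^{(m)}$ be the difference between the perturbed and control estimates in fold $t$, and set $\widehat\gamma_m=(d_0^{(m)})_m$.
> 3. **Total effects.** For $t\ge1$, let $\widehat B_t$ have columns $d_t^{(m)}/\widehat\gamma_m$, and set $\widehat H_t=\widehat B_t-I$.
> 4. **Direct effects.** Return one of (7), (8) and (9).

For depth at most $D$, we take $J=D$ and follow (4):
$$\widehat A=\sum_{r=1}^D(-1)^{r+1}\widehat H_r\cdots\widehat H_1. \tag{7}$$
For unrestricted depth and $N\gtrsim p$, we take $J=1$ and
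$$\widehat A=I-\widehat B_1^{-1}. \tag{8}$$
For graph recovery, let $\kappa=1/(32K^2)$ and $\phi_\tau(z)={\rm sign}(z)\min\{|z|,(1+\kappa)(|z|-\tau)_+\}$, applied entrywise. We take $J=1$, start from $\Theta_0=0$, and run $T$ steps:
$$\Theta_{t+1}=\phi_\tau\big\{\Theta_t-K^{-1}(\widehat B_1\Theta_t-I)\big\},\qquad \widehat A=I-\Theta_T. \tag{9}$$
An undefined estimator is set to zero. We write $\widehat A_\tau$ for $\widehat A$ with entries of magnitude below $\tau$ removed. Thresholding at twice an entrywise error bound leaves a subgraph of $\mathcal G$, so acyclicity need not be enforced.

## 5 Theoretical Properties

Throughout, $p\ge3$. Unless stated otherwise, the positive constants $c,C$ depend only on $K$, $D$ and $J$.

**Assumption 5.1 (Boundedness).** For all $m$ and $j$, $|\mu^{(m)}_j|\le K$ and $\Sigma^{(m)}_{jj}\le K$. Moreover, $\|B\|_2\le K$ and $\Delta\le K$.

This allows every gene to have order $p$ parents and children.

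**Assumption 5.2 (Design and Nuisance Estimation).** There are $n$ cells per perturbation and $n_0\ge pn$ control cells. The functions $\widehat s_j$ are fixed, or fitted on separate cells and conditioned on. They satisfy $Le^{\widehat s_j(V)}\ge1/K$ and $\max_j\|\widehat s_j-s_j\|_\infty\le\epsilon$, where $p\epsilon^2\le K\sqrt{\log p/n}$. If $\epsilon>0$, the law of $V$ is the same in all environments.

Thus half of the cells may be controls. The condition on $\epsilon$ accommodates the pooled parametric rate $\sqrt{\log p/(pn)}$, and random assignment of perturbations gives a common law for $V$.

**Assumption 5.3 (Non-pervasive Confounding).** For all $m$, $\|\Sigma^{(m)}\|_2\le K$.

This permits any number of hidden confounders, provided that no direction has diverging variance. The next lemma reduces the count model to a matrix observed in noise.

**Lemma 5.1.** *Suppose that Assumptions 5.1 and 5.2 hold and $\lambda\le c$. On an event of probability at least $1-C/p$ determined by fold 0, and conditionally on that fold, $\widehat B_t=B+Q+E_t$ for $t\in[J]$, with the following properties.*

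1. *$Q$ is nonrandom, and each of its submatrices with at most $N^2$ rows and at most $N^2$ columns has spectral norm at most $C\lambda$.*
2. *The $Jp$ columns of $E_1,\dots,E_J$ are independent, and each entry is $CN^{-1/2}$-sub-Gaussian.*
3. *Under Assumption 5.3, each column is $CN^{-1/2}$-sub-Gaussian.*

We consider three model classes:

- $\mathcal P_D^+$: Assumptions 5.1 and 5.2 hold, and the depth is at most $D$.
- $\mathcal P_D$: the models in $\mathcal P_D^+$ that also satisfy Assumption 5.3.
- $\mathcal P_\infty$: all three assumptions hold, $\|I-A\|_2\le K$, and the depth is arbitrary.

We call $\varrho$ the *minimax rate* over a class if two statements hold for all $p\ge C$. Some estimator has $\|\widehat A-A\|_{\max}\le C\varrho$ with probability at least $1-C/p$ in every model of the class. Every estimator has $\|\widehat A-A\|_{\max}\ge c\varrho$ with probability at least $1/2$ in some model of the class.

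**Theorem 5.2 (Estimation).**

*(a) For each $D\ge1$, the minimax rate over $\mathcal P_D$ is $\min\{1,\lambda(1+p/N)^{(D-1)/2}\}$.*

*(b) For each $D\ge2$, the minimax rate over $\mathcal P_D^+$ is $\min\{1,\sqrt p\,\lambda\}$.*

*(c) If $N\ge Cp$, the minimax rate over $\mathcal P_\infty$ is $\lambda$.*

*Estimator (7) attains (a) and (b) when the rate is below a constant $c$; otherwise $\widehat A=0$ does. Estimator (8) attains (c). The lower bounds hold even if $Z$ is observed and $\mu^{(0)}$ is known.*

When $N\gtrsim p$ and confounding is non-pervasive, direct effects are as easy to estimate as total effects. Below this threshold, each additional level of depth costs a factor $\sqrt{p/N}$. Theorem 5.2 also gives the exact conditions for consistency.

**Corollary 5.3 (Sample Size).** *As $p\to\infty$, uniformly consistent estimation in $\|\cdot\|_{\max}$ is possible*

- *over $\mathcal P_D$ if and only if $N\gg p^{1-1/D}(\log p)^{1/D}$;*
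- *over $\mathcal P_D^+$, for $D\ge2$, if and only if $N\gg p\log p$;*
- *over $\mathcal P_\infty$ if and only if $\liminf\log N/\log p\ge1$.*

**Remark 5.1 (Control cells).** A large control group is needed for (a). With $n_0\ge n$ controls, every estimator has error at least $c\min\{1,\sqrt{p/(n_0\Delta^2)}\}$ with probability at least $1/4$ in some model of depth two satisfying Assumptions 5.1 and 5.3. If $n_0=n$, consistency therefore requires $N\gg p$.

The cost of depth comes from weak edges. Let $a_{\min}$ be the smallest nonzero $|A_{jk}|$, with $a_{\min}=1$ for the empty graph.

**Theorem 5.4 (Graph Recovery).** *Suppose that Assumptions 5.1–5.3 hold and that the network is stable, meaning $\|A\|_2\le1-1/K$. There is $C_0=C_0(K)$ such that, if $\tau\ge C_0\lambda$, $a_{\min}\ge(32K^2+2)\tau$ and $T\ge C_0\log n$, then estimator (9) satisfies*
$$\|\widehat A-A\|_{\max}\le C\lambda,\qquad \mathcal G(\widehat A_\tau)=\mathcal G$$
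*with probability at least $1-C/p$. Conversely, if $0<a\le\min(1/3,\lambda/2)$ and $p\ge C$, every graph estimator fails with probability at least $1/2$ in some such model with $a_{\min}=a$.*

Hence $N\asymp\log p/a_{\min}^2$ is necessary and sufficient, whatever the depth, degrees and ancestral sets. For the three-layer example with $\|A\|_2\le1/2$, this gives $N\asymp p\log p$. The beta-min condition of Zhang and Li requires $N\gtrsim p^5\log p$.

Our assumptions are not nested with theirs, so we also give the optimal bound under their hypotheses. These are moment bounds on the scaled counts, polynomial growth of $p$, a nuisance error of order $\sqrt{\log p/n}$, a lower bound on the eigenvalues of $\Sigma_e^{(0)}$, and sufficiently small $\lambda$. Let $\widetilde B$ be their moment estimator of $B$, and let $c_B$ be their constant, recalled in Section S.7.

**Theorem 5.5 ($\ell_1$-Bounded Networks).** *Suppose that $\max(\|I-A\|_{L_1},\|I-A\|_{L_\infty})\le R$ and that Assumptions 5.1–5.4 of Zhang and Li (2026) hold. Let row $j$ of $I-\widehat A$ minimize $\|x\|_1$ subject to $\|x^\top\widetilde B-e_j^\top\|_\infty\le c_BR\lambda$. With the probability stated in their estimation theorem,*
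$$\|\widehat A-A\|_{\max}\le c_BR(R+1+\|A\|_{L_\infty})\lambda\le2c_BR^2\lambda.$$
*Conversely, let $4\le R\le\min(p,1/\lambda)$ and $p\ge C$. Every estimator has error at least $cR^2\lambda$ with probability at least $1/2$ in some model with these norm bounds, $L=1$, $s_j=0$, $\Sigma^{(m)}=I$, $|\mu_j^{(m)}|\le2\Delta$ and $\Sigma_e^{(m)}\succeq I/9$.*

Since $\|A\|_{L_\infty}\le R_{\rm anc}$, this bound is never larger than theirs. For a chain with weights $1/2$, it is smaller by a factor of order $p$.

## 6 Discussion

In well-conditioned networks, the number of cells required per perturbation is governed by depth and by the strength of confounding. It can be far below the number of genes even when the network is dense.

Several questions remain open. We do not track the constants as $D$ grows, nor determine the joint rate under simultaneous sparsity and depth constraints. Theorem 5.4 uses stability, which Theorem 5.2(c) makes unnecessary when $N\gtrsim p$. Finally, thinning and splitting lose constant factors, and we have not evaluated the estimators numerically.

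## Supplementary Materials

We use three standard facts.

**(F1)** If an $a\times b$ matrix $E$ is $\sigma$-sub-Gaussian, then for fixed unit vectors $u,v$, each of the events $|u^\top Ev|>\sigma\sqrt{2t}$ and $\|E\|_2>C\sigma\sqrt{a+b+t}$ has probability at most $2e^{-t}$. The second bound follows from the first by $1/4$-nets.

**(F2)** A centered function of independent variables with bounded differences $c_i$ is $(\sum c_i^2)^{1/2}$-sub-Gaussian. A centered $\ell$-Lipschitz function of a standard Gaussian vector is $\ell$-sub-Gaussian (Boucheron et al., 2013, Chapters 5–6).

**(F3)** If $w$ hypotheses have pairwise Kullback–Leibler (KL) divergences at most $h$, every test has average error at least $1-(h+\log2)/\log w$ (Fano's inequality).

### S.1 Proof of Theorem 3.1

The first two factorial moments of the adjusted counts determine the latent mean contrasts (Zhang and Li, 2026, Section 3). By (3), they determine $\mathcal T$ and the columns of $H$ indexed by $\mathcal T$. By Remark 2.1, every acyclic completion of these columns reproduces the observed laws. Thus $A$ is identifiable exactly when the completion is unique.

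Suppose that it is unique and $u\notin\mathcal T$. Erasing column $u$ gives a completion, so that column is zero. If some $j\ne u$ were not an ancestor of $u$, setting $H_{ju}=1$ would give another completion. Hence all other genes are ancestors of $u$, which can hold for only one $u$.

Conversely, suppose that only $u$ is omitted and all other genes are its ancestors. The paths into $u$ use known columns, so any nonzero entry in column $u$ would close a cycle. ∎

### S.2 Proof of Lemma 5.1

*Step 1: construction of $\psi$.* All derivatives of $z\mapsto\exp(-e^z)$ are bounded. Thus $F$ is smooth on $\mathbb R\times[0,\infty)$ and $F_v=F_{zz}/2$. The density $f=-F_z$ is the convolution of $e^{z-e^z}$ with a Gaussian law, so it is positive, log-concave and analytic in $z$. The function $g=f_z/f$ is nonincreasing, analytic and nonconstant in $z$, hence strictly decreasing.

At $z_1=\mu-\log K$ and $z_2=\mu-\log2K$, the Jacobian of $\Phi$ is
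$$\tfrac12f(z_1,v)f(z_2,v)\{g(z_2,v)-g(z_1,v)\}>0.$$
A level curve of $F$ satisfies $z'(v)=-g(z(v),v)/2$. The gap between two level curves is therefore strictly increasing in $v$, and equals $\log2$ at most once. So $\Phi$ is injective.

Extend $\Phi$ to $v<0$ by its Taylor polynomial of degree six in $v$. A $C^6$ map that is injective with nonzero Jacobian on a compact set is a diffeomorphism near that set. Let $\psi$ be the first coordinate of the inverse, multiplied by a smooth cutoff.

*Step 2: bias.* Fix an environment and a fold; note that $n'\asymp n$ because $\lambda\le c$ and $N\le K^2n$. Put $\delta_j=s_j-\widehat s_j$ and $W_{ij}=Z_{ij}+\delta_j(V_i)$. Given all $(Z_i,L_i,V_i)$, the thinned counts are independent Poisson variables with means $e^{W_{ij}}/K$. Assumption 5.2 gives $p\epsilon^2\le K\Delta\lambda\le K^2$.

Let $\bar\delta_j=\mathbb E\delta_j(V)$, which is the same in all environments and satisfies $|\bar\delta_j|\le K$. Then
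$$q_j:=\mathbb EU_{ij}=\mathbb E\,\Phi(\mu_j+\delta_j(V),\Sigma_{jj})=\Phi(\mu_j+\bar\delta_j,\Sigma_{jj})+O(\epsilon^2).$$
The moments of $\bar U_{j,r}-q_j$ of orders one to five are polynomials in $1/r$ with bounded coefficients and no constant term. The sixth absolute moment is $O(r^{-3})$. Taylor's theorem gives
$$\mathbb E\psi(\bar U_{j,r})=\psi(q_j)+b_1/r+b_2/r^2+O(r^{-3}),$$
with $b_1,b_2$ independent of $r$. The weights in (6) cancel both terms, so
$$\mathbb E\widehat\mu_j=\mu_j+\bar\delta_j+O(n^{-3}+\epsilon^2). \tag{10}$$

*Step 3: fluctuations.* Raising one thinned count from $x$ to $x+1$ changes $\widehat\mu_j$ by at most $C2^{-x}/n$. For $X\sim{\rm Poisson}(\rho)$ and bounded $h$,
$$\frac{d\,\mathbb Eh(X)}{d\log\rho}=\rho\,\mathbb E\{h(X+1)-h(X)\},\qquad \rho\,\mathbb E2^{-X}=\rho e^{-\rho/2}\le1.$$
Hence each partial derivative of $\mathbb E(\widehat\mu_j\mid W)$ is at most $C/n$ in magnitude.

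Fix $a\in\mathbb R^p$ with support $S$. Decompose $a^\top(\widehat\mu-\mathbb E\widehat\mu)$ into three martingale increments, revealing first the covariates, then the latent vectors, and then the thinned counts. By (F2), their conditional squared sub-Gaussian parameters are at most
$$C\epsilon^2\|a\|_1^2/n,\qquad C\|\Sigma_{SS}\|_2\|a\|_2^2/n,\qquad C\|a\|_2^2/n,$$
respectively. Since $\epsilon^2\|a\|_1^2\le K^2\|a\|_2^2$, each coordinate of $\widehat\mu-\mathbb E\widehat\mu$ is $Cn^{-1/2}$-sub-Gaussian. Under Assumption 5.3, so is the whole vector.

*Step 4: normalization.* The terms $\bar\delta_j$ cancel in contrasts. With probability at least $1-C/p$, all $m$ therefore satisfy $|\widehat\gamma_m|\ge\Delta/2$ and $|\gamma_m/\widehat\gamma_m-1|\le C\lambda$. Condition on fold 0 and put $Q=\mathbb E\widehat B_t-B$. Step 3 and the use of disjoint cells give properties 2 and 3.

By (3) and (10), $Q$ is the sum of $B\,{\rm diag}(\gamma_m/\widehat\gamma_m-1)$ and a matrix with entries $O((n^{-3}+\epsilon^2)/\Delta)$. The submatrices in property 1 thus have norm at most
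$$C\lambda+C(N^2n^{-3}+p\epsilon^2)/\Delta\le C\lambda.\qquad∎$$

### S.3 Upper bounds in Theorem 5.2

In this section and in S.6, we condition on fold 0 as in Lemma 5.1.

*Parts (a) and (b).* By (4), $\|A\|_2\le C$, so we may assume that the rate is at most $c$. If $D=1$, then $\widehat A-A=Q+E_1$ and Lemma 5.1 suffices. If $D\ge2$, a rate below $c$ forces $p\le N^2$, so $\|Q\|_2\le C\lambda$.

Fix $j,k$, and put $v_0=e_k$ and $v_t=\widehat H_tv_{t-1}$. For $r\le D$,
$$e_j^\top(\widehat H_r\cdots\widehat H_1-H^r)e_k=\sum_{t=1}^re_j^\top H^{r-t}(Q+E_t)v_{t-1}, \tag{11}$$
where $v_{t-1}$ is independent of $E_t$.

Under Assumption 5.3, (F1) gives, with probability at least $1-Cp^{-3}$ and for all $t\le r$,
$$\|\widehat H_t\|_2\le C(1+p/N)^{1/2},\qquad |e_j^\top H^{r-t}(Q+E_t)v_{t-1}|\le C\lambda\|v_{t-1}\|_2.$$
So (11) is at most $C\lambda(1+p/N)^{(r-1)/2}$ in magnitude.

Without Assumption 5.3, independence of the columns still gives $\|E_tv_{t-1}\|_\infty\le C\lambda\|v_{t-1}\|_2$ with probability at least $1-Cp^{-3}$. Then $\|(Q+E_t)v_{t-1}\|_2\le C\sqrt p\,\lambda\|v_{t-1}\|_2$. As $\sqrt p\,\lambda\le c$, induction gives $\|v_t\|_2\le C$, and (11) is at most $C\sqrt p\,\lambda$.

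In both cases, sum over $r$ and take a union bound over $j,k$.

*Part (c)* follows from the next lemma with $S=[p]$ and a union bound. Write $\widehat B=\widehat B_1$ and $E=E_1$.

**Lemma S.1.** *Suppose that Assumptions 5.1–5.3 hold. Fix $S\subseteq[p]$ with $\|(B_{SS})^{-1}\|_2\le8K$ and $|S|+\log p\le cN$, and fix $j,k\in S$. With probability at least $1-Cp^{-3}$, $\widehat B_{SS}$ is invertible and*
$$\big|\{(\widehat B_{SS})^{-1}-(B_{SS})^{-1}\}_{jk}\big|\le C\lambda.$$

*Proof.* Put $M=(B+Q)_{SS}$, so that $\|M^{-1}-(B_{SS})^{-1}\|_2\le C\lambda$. The matrix $P=M^{-1}E_{SS}$ has independent $\sigma$-sub-Gaussian columns $f_1,\dots,f_{|S|}$, with $\sigma=CN^{-1/2}$. Since
$$(\widehat B_{SS})^{-1}-M^{-1}=\{(I+P)^{-1}-I\}M^{-1},$$
it suffices to bound $u^\top\{(I+P)^{-1}-I\}v$ for fixed unit vectors $u,v$.

Let $P_l=\sum_{i\le l}f_ie_i^\top$. Set $G_l=(I+P_l)^{-1}$ if $\|P_l\|_2\le1/2$, and $G_l=0$ otherwise. Let $Y$ have columns $y_l=G_{l-1}f_l$, and let $Y^-$ be its lower triangular part, including the diagonal. Successive conditioning shows that $Y$ and $Y^-$ are $2\sigma$-sub-Gaussian. By (F1), with probability at least $1-Cp^{-3}$,
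$$\|P\|_2,\ \|Y\|_2,\ \|Y^-\|_2\le\tfrac12,\qquad \max_l|Y_{ll}|\le C\lambda. \tag{12}$$
On this event every $\|P_l\|_2\le1/2$, and $G_l=G_{l-1}-y_le_l^\top G_l$. Put $\alpha_l=e_l^\top G_lv$ and $\beta_l=e_l^\top G_{l-1}v$. Then
$$G_lv=v-\sum_{i\le l}y_i\alpha_i,\qquad \beta_l=(1+Y_{ll})\alpha_l.$$
Taking coordinate $l$ of the first identity gives $(I+Y^-)\alpha=v$. Hence $\|\alpha\|_2\le2$ and $\|\beta\|_2\le3$. Moreover,
$$u^\top\{(I+P)^{-1}-I\}v=-\sum_l(u^\top y_l)\beta_l+\sum_l(u^\top y_l)Y_{ll}\alpha_l.$$
The last sum is at most $C\lambda$ in magnitude by (12).

In the first sum, $\beta_l$ and $G_{l-1}$ depend only on $f_1,\dots,f_{l-1}$. For each real $z$, the process $\exp\{z\sum_{i\le l}(u^\top y_i)\beta_i-2z^2\sigma^2\sum_{i\le l}\beta_i^2\}$ is therefore a supermartingale. It follows that
$$\mathbb P\Big(\Big|\sum_l(u^\top y_l)\beta_l\Big|>x,\ \|\beta\|_2\le3\Big)\le2e^{-x^2/(72\sigma^2)}.$$
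Take $x=C\lambda$. ∎

### S.4 Lower bounds in Theorem 5.2 and Remark 5.1

Use Remark 2.1 with $L=1$, $s_j=0$ and $\gamma_m=\Delta$. Unless specified otherwise, take $\mu^{(0)}=0$ and $\Sigma^{(m)}=I$. If $\|H\|_2\le1/3$, the model satisfies Assumptions 5.1–5.3, with $\|A\|_2\le1/2$.

We reveal the latent vectors, which can only help an estimator. A sufficient statistic is then $H+N^{-1/2}\Xi$, where $\Xi$ has independent standard normal entries.

*Parts (a) and (c).* Let $w=\lfloor(p-1)/D\rfloor$. Choose disjoint layers $\mathcal L_0,\dots,\mathcal L_{D-1}$ of $w$ genes each, and one further gene $*$. Draw independent $w\times w$ matrices $W_1,\dots,W_{D-1}$ with independent $\mathcal N(0,1/w)$ entries. For $k\in\mathcal L_0$, put
$$x_t^k=W_t\cdots W_1e_k,\qquad u_t^k=x_t^k/\|x_t^k\|_2,\qquad x_0^k=e_k.$$
Under hypothesis $k$, the block of $H$ from $\mathcal L_{t-1}$ to $\mathcal L_t$ is $W_t/9$. The row from $\mathcal L_{D-1}$ to $*$ is $\theta(u^k_{D-1})^\top$, where $0<\theta\le1/3$. All other entries vanish. The depth is at most $D$.

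*Separation.* With probability $1-o(1)$ as $w\to\infty$, all $\|W_t\|_2\le3$. Then $\|H\|_2\le1/3$, and the model lies in $\mathcal P_D\cap\mathcal P_\infty$. By (4), for $l\in\mathcal L_0$,
$$|A_{*l}|=\theta'\,|\langle u_{D-1}^k,x_{D-1}^l\rangle|,\qquad \theta'=9^{1-D}\theta.$$
For $l=k$, the inner product is $\|x_{D-1}^k\|_2$. Its square is a product of $D-1$ independent $\chi_w^2/w$ variables, so it tends to one in probability.

For $l\ne k$, the inner product is zero if $D=1$. Otherwise, given $W_1e_k,W_2,\dots,W_{D-1}$, it is centered Gaussian with variance at most $\|W_{D-1}\cdots W_2\|_2^2/w$. A union bound shows that, with probability $1-o(1)$,
$$|A_{*k}|\ge3\theta'/4,\qquad \max_{l\in\mathcal L_0\setminus\{k\}}|A_{*l}|\le\theta'/4.$$
On this event, an estimate with entrywise error below $\theta'/4$ reveals $k$.

*Information.* The informative data are
$$Y_t=W_t/9+N^{-1/2}\Xi_t\quad(1\le t<D),\qquad y=\theta u_{D-1}^k+N^{-1/2}\xi,$$
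with independent standard normal noise. Let $\mathbb P_k$ be their law, averaged over the matrices $W_t$.

Put $\rho=N/(N+81w)$ and $\overline W_t=\mathbb E(W_t\mid Y_t)$. The entries of $\overline W_t$ are independent $\mathcal N(0,\rho/w)$. The residual $W_t-\overline W_t$ is independent of $Y_t$ and has independent $\mathcal N(0,(1-\rho)/w)$ entries. Consequently, $(Y_1,\dots,Y_{D-1},u_{D-1}^k)$ has the same law as when we generate
$$u_t=\frac{z_t}{\|z_t\|_2},\qquad z_t=\overline W_tu_{t-1}+\zeta_t,\qquad u_0=e_k,$$
with independent $\zeta_t\sim\mathcal N(0,(1-\rho)I/w)$.

Run a second chain $(u_t',z_t')$ from $e_l$, using the same $Y_t$ and $\zeta_t$. Let $d_t=\|u_t-u_t'\|_2$. Given the variables with index below $t$, both $z_t$ and $z_t'$ are $\mathcal N(0,I/w)$, while $z_t-z_t'\sim\mathcal N(0,\rho d_{t-1}^2I/w)$. The identity
$$\|z_t-z_t'\|_2^2=(\|z_t\|_2-\|z_t'\|_2)^2+\|z_t\|_2\|z_t'\|_2\,d_t^2$$
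and two applications of the Cauchy–Schwarz inequality give, conditionally and for $w\ge8$,
$$\mathbb Ed_t^2\le\big(\mathbb E\|z_t-z_t'\|_2^4\;\mathbb E\|z_t\|_2^{-4}\big)^{1/2}=\rho d_{t-1}^2\Big\{\frac{w(w+2)}{(w-2)(w-4)}\Big\}^{1/2}\le2\rho d_{t-1}^2.$$
Since $d_0^2=2$, we obtain $\mathbb Ed_{D-1}^2\le2(2\rho)^{D-1}$. Revealing the $\zeta_t$ can only increase the divergence. Therefore
$${\rm KL}(\mathbb P_k\,\|\,\mathbb P_l)\le\tfrac12N\theta^2\,\mathbb Ed_{D-1}^2\le N\theta^2(2\rho)^{D-1}.$$

*Conclusion.* Choose
$$\theta=\min\Big\{\frac13,\ \frac12\sqrt{\frac{\log w}{N(2\rho)^{D-1}}}\Big\}.$$
By (F3), every test errs with probability at least $3/4-o(1)$. Discard the exceptional events above, which have probability $o(1)$. For large $p$, every estimator then has error at least $\theta'/4$ with probability at least $1/2$ in some model of $\mathcal P_D\cap\mathcal P_\infty$.

Finally, $1/\rho\asymp1+p/N$ and $\log w\asymp\log p$. This proves (a), and $D=1$ gives (c).

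*Part (b).* Take $w=\lfloor(p-1)/2\rfloor$ sources, $w$ mediators and a gene $*$. Let $b$ be the indicator vector of the mediators divided by $\sqrt w$. Under hypothesis $k$, where $k$ is a source, set
$$H=\theta be_k^\top+\tfrac13e_*b^\top,\qquad \Sigma^{(m)}=I+wbb^\top,\qquad \theta=\min\{\tfrac13,\tfrac12\sqrt{w\log w/N}\}.$$
These models lie in $\mathcal P_2^+$. They have $A_{*k}=-\theta/3$, and $A_{*l}=0$ for the other sources. Two hypotheses differ only in two environments, and their divergence is $N\theta^2/(1+w)\le\frac14\log w$. Apply (F3). ∎

*Remark 5.1.* Take one source, labelled 1, a gene $*$, and $w=p-2$ mediators, with $b$ as above. Set
$$H=\tfrac13be_1^\top+\theta e_*b^\top,\qquad \mu^{(0)}=-\Delta\theta e_*/\sqrt w.$$
Then $A_{*1}=-\theta/3$, and the mediator environments do not depend on $\theta$. The divergence from the model with $\theta=0$ is $(n_0+2n)\Delta^2\theta^2/(2w)$. It is at most $1/2$ when $\theta=\min\{1/3,\sqrt{w/(3n_0\Delta^2)}\}$. Pinsker's inequality bounds the total variation by $1/2$, which proves the claim. ∎

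### S.5 Proof of Corollary 5.3

The first two statements follow from Theorem 5.2. For the third, suppose that $N\le p^{1-\delta}$ along a subsequence, for some $\delta>0$. The models of S.4 with $D>1/\delta$ lie in $\mathcal P_\infty$ and rule out consistency.

Conversely, the eigenvalues of $K^{-2}B^\top B$ lie in $[K^{-4},1]$. Thus
$$\Big\|B^{-1}-K^{-2}\sum_{i=0}^{h-1}(I-K^{-2}B^\top B)^iB^\top\Big\|_2\le K(1-K^{-4})^h.$$
The sum is a linear combination of products of at most $2h-1$ factors $B$ or $B^\top$. Estimate the factors from separate folds. The argument following (11) applies unchanged, since transposition preserves sub-Gaussianity. It gives entrywise error at most $C_h\lambda(1+p/N)^{h-1}$. This tends to zero for every fixed $h$ when $N\ge p^{1-o(1)}$. Let $h\to\infty$ sufficiently slowly. ∎

### S.6 Proof of Theorem 5.4

*Contraction.* If $y=Bx$, stability gives $x^\top y\ge\|y\|_2^2/K$ and $\|x\|_2\le2\|y\|_2$. Hence
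$$\|x-y/K\|_2^2\le\{1-1/(4K^2)\}\|x\|_2^2,\qquad\text{so}\qquad \|I-B/K\|_2\le1-4\kappa.$$
In particular, every principal submatrix of $B$ has an inverse of norm at most $8K$.

Put $s=\lceil37/\tau^2\rceil$. Since $C_0\lambda\le\tau\le1$, we have $s\lambda^2\le38/C_0^2$. By Lemma 5.1, (F1) and a union bound, every submatrix of $\widehat B-B$ with at most $s$ rows and columns has norm at most $C\lambda\sqrt s$, with probability at least $1-C/p$. This is at most $\kappa$ for large $C_0$. On that event,
$$\|(I-\widehat B/K)_{S_1S_2}\|_2\le1-3\kappa\qquad\text{whenever }|S_1|,|S_2|\le s. \tag{13}$$

*A fixed point.* Fix $k$, and let $x^*=(I-A)e_k$ have support $S$. Then $|S|\le4/a_{\min}^2\le\tau^{-2}$. Let $x^\circ$ be supported on $S$ and satisfy $(\widehat Bx^\circ)_S=(e_k)_S$; it exists by (13).

For each $j$, put $S'=S\cup\{j\}$ and $M=\widehat B_{S'S'}$. As $B_{S'S'}x^*_{S'}=e_k$, Lemma S.1 gives
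$$|(M^{-1})_{jk}-x_j^*|\le C\lambda,$$
simultaneously for all $j,k$ with probability at least $1-C/p$. For $j\in S$, this says that $|x_j^\circ-x_j^*|\le C\lambda$.

For $j\notin S$, put $r_j=(\widehat Bx^\circ)_j$. Then $Mx_{S'}^\circ=e_k+r_je_j$, so
$$(M^{-1})_{jk}+r_j(M^{-1})_{jj}=0.$$
With $y=M^{-1}e_j$, (13) gives $(M^{-1})_{jj}=y^\top My\ge3\kappa K\|y\|_2^2\ge3\kappa/(4K)$. Hence $|r_j|\le C\lambda$.

The function $\phi_\tau$ is $(1+\kappa)$-Lipschitz. It vanishes on $[-\tau,\tau]$ and is the identity when $|z|\ge(1+1/\kappa)\tau$. Let $z^\circ=x^\circ-K^{-1}(\widehat Bx^\circ-e_k)$. For large $C_0$, we have $|z_j^\circ|\le\tau/2$ outside $S$. On $S$, we have $z_j^\circ=x_j^\circ$ and $|x_j^\circ|\ge(1+1/\kappa)\tau$. Therefore $\phi_\tau(z^\circ)=x^\circ$. Also $\|x^\circ\|_2\le3$.

*Convergence.* Let $x_t=\Theta_te_k$. We show by induction that $x_t-x^\circ$ has at most $s$ nonzero entries and norm at most $3(1-2\kappa)^t$. This holds for $t=0$.

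Let $z_t=x_t-K^{-1}(\widehat Bx_t-e_k)$. By (13), any set of at most $s$ coordinates of $z_t-z^\circ$ has norm at most $(1-3\kappa)\|x_t-x^\circ\|_2\le3$. A coordinate outside $S$ survives thresholding only if $|z_{t,j}-z_j^\circ|>\tau/2$. There are at most $36/\tau^2$ such coordinates, since otherwise $\lfloor36/\tau^2\rfloor+1\le s$ of them would have norm above 3. Thus $x_{t+1}-x^\circ$ has at most $s$ nonzero entries, and
$$\|x_{t+1}-x^\circ\|_2\le(1+\kappa)(1-3\kappa)\|x_t-x^\circ\|_2\le(1-2\kappa)\|x_t-x^\circ\|_2.$$
Since $\lambda\ge1/(K\sqrt n)$, taking $T\ge C_0\log n$ gives $\|\widehat A-A\|_{\max}\le C\lambda<\tau$. As $a_{\min}\ge2\tau$, thresholding recovers $\mathcal G$.

For the converse, use the experiment of S.4 with $H=A=ae_ke_1^\top$, for $k=2,\dots,p$. The pairwise divergences are $Na^2\le\frac14\log p$, and (F3) applies. ∎

### S.7 Proof of Theorem 5.5

*Upper bound.* We use the following from Zhang and Li (2026). Their Lemma 5.1 gives an event, of the stated probability, on which all latent mean estimates have error at most $\omega=c_\mu\sqrt{\log p/n}$. Their assumptions give $\Delta\ge4\omega$, $\Sigma_e^{(0)}\succeq c_eI$ and $\Sigma_{jj}^{(0)}\le\bar v$ for constants $c_e,\bar v$. Their constant is $c_B=4c_\mu(1+\sqrt{\bar v/c_e})$. Each column of $\widetilde B$ is an estimated contrast divided by its target entry.

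Since $c_eB_{jk}^2\le\Sigma_{jj}^{(0)}$, on this event
$$\|\widetilde B-B\|_{\max}\le4\omega(1+\|B\|_{\max})/\Delta\le c_B\lambda.$$
Row $j$ of $I-A$ is therefore feasible, and the minimizer $x$ satisfies $\|x\|_1\le1+\|A\|_{L_\infty}\le R$. Hence
$$\|x^\top B-e_j^\top\|_\infty\le c_B(R+1+\|A\|_{L_\infty})\lambda.$$
Multiplying on the right by $I-A$ costs a factor at most $\|I-A\|_{L_1}\le R$.

*Lower bound.* Let $h=\lfloor\log_2R\rfloor-1$ and $\theta=\lambda/4$. Form $w=\lfloor p/(2h)\rfloor$ blocks of $2h$ genes; for large $p$, $w\ge\sqrt p$. In each block, let $B$ be unit lower bidiagonal, with subdiagonal entries $-2$ except for the middle one. Under hypothesis $k$, the middle entry is $-\theta$ in block $k$ and zero in the other blocks. Use the experiment of S.4. Then $\|B\|_2\le3$, so $\Sigma_e^{(m)}\succeq I/9$.

Each entry of $B^{-1}$ below the diagonal is the product of the absolute subdiagonal entries between its two indices. Its row and column sums are thus at most $2^h(1+\theta2^{h-1})\le2^{h+1}\le R$. The corner entry of block $k$ is $\theta4^{h-1}\ge\theta R^2/64$ under hypothesis $k$, and zero under the others. The pairwise divergences are $N\theta^2\le\frac18\log w$. Apply (F3). ∎
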